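# A Short Proof That Neural Networks Represent Random Utility Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aouad and Désir introduced RUMnets, a class of neural network-based choice models. Their main theorem asserts that RUMnets uniformly approximate every random utility maximization (RUM) model. We give a short proof that replaces their coverings, tail estimates and concentration bounds with one bounded convergence lemma. The theorem needs a correction: read literally, it is false when products in the same assortment can be arbitrarily close. Our proof covers every RUM model when this is excluded. An additional averaging step removes the restriction whenever that is possible: on an arbitrary family of choice events, uniform approximation holds if and only if the choice probabilities are uniformly continuous. The original assertion is thus proved in every case in which it is true.

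## 1. Introduction

A firm that fits a choice model to data would like to know that its model class does not rule out the behavior of its customers. For utility-maximizing customers, the classical guarantee is due to McFadden and Train (2000), who approximate RUM models by mixtures of multinomial logits. Aouad and Désir (2022, Proposition 1) extend this guarantee to RUMnets, which are finite, equally weighted mixtures whose utilities are computed by neural networks.

Their proof tracks the probability that an approximation reverses a customer's preferences. It uses a covering lemma, a second and finer covering, a rounding of assortments to finitely many representatives, Gumbel tail estimates, and two applications of Hoeffding's inequality. This raises two questions. How much of this work is needed? And over which assortments can the approximation be uniform?

**Preview of our results.** We show that none of these estimates is needed. We round each latent random field to the nearest of finitely many neural networks, so that the random utilities converge almost surely. Convergent utilities eventually select the same product, and bounded convergence finishes the proof (Proposition 1). Beyond elementary analysis and probability, we use only the universal approximation theorem, which the original proof also uses.

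Proposition 1 requires the products within an assortment to stay a positive distance apart. Aouad and Désir impose no such condition, but their unrestricted statement has a simple counterexample (Fact 1). To make sure that no valid case is lost, we determine exactly when their conclusion holds, using the same construction (Proposition 2). We do not revisit their converse or their statistical results, and all references are to the arXiv version of their paper.

**Directly related literature.** The closest proofs are those of McFadden and Train (2000, Theorem 1) and Aouad and Désir (2022), both based on coverings. We keep their plan of approximating the utility function and making the added noise negligible. Representing mixture weights by repetition is also mentioned by Aouad and Désir. The separation condition is not our idea: as we recall it, McFadden and Train state their theorem for a compact universe of choice sets with distinct alternatives.

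Chang et al. (2022) characterize the approximation power of mixed logit for a fixed finite set of products. Lu and Saito (2022) study mixed logit approximations with continuous attributes, and give a continuity condition that distinguishes mixed logit from pure characteristics models. Our counterexample is of the same kind, and the difficulty with duplicate products goes back to Debreu (1960).

Our tools are standard. Nearest-point rounding is the usual approximation of a random element by simple ones. Testing uniformity along convergent sequences is the idea behind the extended continuous mapping theorem (van der Vaart 1998, Chapter 18). The averaging step is Mazur's argument (Rudin 1991, Chapter 3). Our contribution is the resulting proof and the characterization in Proposition 2, which we have not seen elsewhere.

## 2. RUM Choice Models and the RUMnet Architecture

This section recalls the setting of Aouad and Désir (2022). All dimensions are positive integers, and $\|\cdot\|$ denotes the supremum norm.

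### 2.1. RUM discrete choice models

Product attributes $x$ and customer attributes $z$ range over compact sets $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Z\subseteq\mathbb R^{d_z}$. The unobserved attributes are independent random fields $\epsilon:\mathcal X\to[0,1]^{d_\epsilon}$ and $\nu:\mathcal Z\to[0,1]^{d_\nu}$ with almost surely continuous paths. (Their marginals are assumed uniform in the original model, but we do not use this.) A continuous function $U$ defines the random utility
$$F(x,z)=U(x,\epsilon(x),z,\nu(z)).$$
Ties have probability zero: $\Pr[F(x,z)=F(x',z)]=0$ for all $z$ and all $x\ne x'$.

A *choice event* is a pair $(z,A)$ with $z\in\mathcal Z$, $A\subseteq\mathcal X$ and $1\le|A|\le\kappa$, where $\kappa$ is fixed. The choice probability $\pi(x,z,A)$ is the probability that $x$ maximizes $F(\cdot,z)$ over $A$.

It is convenient to order the assortment. A *list* is a tuple $e=(z,x_1,\dots,x_m)$ with $1\le m\le\kappa$, in which products may repeat. Lists form a compact metric space, the disjoint union of the sets $\mathcal Z\times\mathcal X^m$. For a function $g$ on $\mathcal X\times\mathcal Z$, let
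$$g[e]=(g(x_1,z),\dots,g(x_m,z)).$$
When the products of $e$ are distinct, we write
$$\pi(e)=\pi(x_1,z,\{x_1,\dots,x_m\})=\Pr\big[\arg\max F[e]=1\big].$$
For a family $\mathcal E$ of choice events, $L(\mathcal E)$ is the set of lists obtained by ordering the assortment of each event in all possible ways.

### 2.2. RUMnet

**Feed-forward neural networks.** Fix a continuous nonpolynomial activation function, such as ReLU or ELU. Our networks have one hidden layer, biases, and an affine output layer. We use the following form of the universal approximation theorem (Leshno et al. 1993): *for every compact $D\subseteq\mathbb R^a$, these networks are dense in $C(D,\mathbb R^b)$.*

**RUMnet discrete choice model.** Let $\delta_1,\dots,\delta_\kappa$ be i.i.d. random variables with a density, independent of $(\epsilon,\nu)$. For a list $e$ with $m$ products, write $\delta=(\delta_1,\dots,\delta_m)$ and
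$$p_g(e)=\Pr\nolimits_\delta\big[\arg\max(g[e]+\delta)=1\big].$$
For Gumbel noise, this is the logit formula. A RUMnet $N$ consists of a real-valued network $N_U$ and networks $N_{\epsilon_k}:\mathcal X\to\mathbb R^{d_\epsilon}$ and $N_{\nu_k}:\mathcal Z\to\mathbb R^{d_\nu}$ for $k=1,\dots,K$. Its choice probabilities are
$$\pi_N=\frac1{K^2}\sum_{k,l=1}^K p_{g_{kl}},\qquad g_{kl}(x,z)=N_U\big(x,N_{\epsilon_k}(x),z,N_{\nu_l}(z)\big).$$

Aouad and Désir also give the building blocks a common depth, width, and bound on weights and outputs. Like $K$, these parameters may depend on the target model and accuracy. Finitely many of our networks, on compact domains, meet this requirement after padding with idle units.

## 3. Expressive Power of RUMnets

Given a family $\mathcal E$ of choice events and $\eta>0$, we seek a RUMnet $N$ such that
$$\max_{x\in A}\big|\pi(x,z,A)-\pi_N(x,z,A)\big|\le\eta\qquad\text{for all }(z,A)\in\mathcal E.\tag{1}$$
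Equivalently, $|\pi-\pi_N|\le\eta$ on $L(\mathcal E)$. Call $\mathcal E$ *separated* if there is $\rho>0$ such that distinct products in the same assortment are always at distance at least $\rho$.

**Proposition 1.** *For every RUM model $\pi$, there is a sequence of RUMnets $N_1,N_2,\dots$ with the same dimensions $(d_x,d_\epsilon,d_z,d_\nu)$ such that, for every separated family $\mathcal E$ and every $\eta>0$, inequality (1) holds with $N=N_n$ for all large $n$.*

Both product and customer attributes may vary over a continuum, and the sequence does not depend on $\rho$. Since a single event is a separated family, the choice probabilities converge at every choice event. If $\mathcal X$ is finite, the family of all choice events is itself separated.

The proof appears in Appendix A. Its main point is that uniformity requires no estimate. If uniformity failed, it would fail along a convergent sequence of lists. Along that sequence, the true and approximate utility vectors have the same almost sure limit, and this limit has no ties. The two models therefore eventually make the same choice.

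## 4. Dealing with Nearly Identical Products

Aouad and Désir (2022, Proposition 1) assert (1) for every RUM model with $\mathcal E$ the family of all choice events. This cannot hold in general.

**Fact 1.** *For $\kappa\ge2$, there is a RUM model for which no RUMnet satisfies (1) on all choice events with $\eta<1/2$.*

To see this, take $\mathcal X=[0,1]$ and $U(x,\epsilon,z,\nu)=x$, with any admissible fields. Distinct products are never tied, and $\pi(t,z,\{0,t\})=1$ for all $t\in(0,1]$. In any RUMnet, however, $g_{kl}(t,z)-g_{kl}(0,z)\to0$ as $t\downarrow0$ for all $k,l$. Hence $\pi_N(t,z,\{0,t\})\to1/2$.

The gap in the original proof is in its covering lemma. That lemma needs a utility gap at every $(x,x',z)\in\mathcal X^2\times\mathcal Z$, and there is none when $x=x'$. The next result shows that the lack of uniform continuity seen in Fact 1 is the only obstruction.

**Proposition 2.** *Let $\pi$ be a RUM model and let $\mathcal E$ be any family of choice events, possibly all of them. A RUMnet of the same dimensions satisfying (1) exists for every $\eta>0$ if and only if $\pi$ is uniformly continuous on $L(\mathcal E)$.*

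The proof appears in Appendix B. Uniform continuity forces products that merge to share their demand equally, as they do in a RUMnet. The approximations built for Proposition 1 then converge pointwise even on lists with repeated products, and suitable averages of them converge uniformly.

## 5. Conclusion

The approximation property of RUMnets follows from the density of neural networks and the stability of a unique maximizer. It holds uniformly on exactly those families of choice events where the target model is uniformly continuous. Like the original theorem, our results give no rate. A natural next step is to bound the size of the architecture under quantitative assumptions on the random fields and on the probability of near ties.

## Appendix A. Proofs of Section 3

### A.1. A preliminary result

**Lemma 1.** *Let $e=(z,x_1,\dots,x_m)$ be a list, $A=\{x_1,\dots,x_m\}$, and $I=\{i:x_i=x_1\}$. Let $V_n$ be random vectors in $\mathbb R^m$, each with an almost surely unique largest coordinate. If $V_n\to F[e]$ almost surely, then*
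$$\Pr[\arg\max V_n\in I]\longrightarrow\pi(x_1,z,A).$$

*Proof.* Almost surely, $F(\cdot,z)$ has a unique maximizer $x^*$ in $A$, and for all large $n$ the index $i=\arg\max V_n$ satisfies $x_i=x^*$. The indicator of $\{\arg\max V_n\in I\}$ thus converges almost surely to that of $\{x^*=x_1\}$. Apply bounded convergence. ∎

### A.2. Proof of Proposition 1

**Step 1: Rounding the fields.** The space $C(\mathcal X,\mathbb R^{d_\epsilon})$ is separable, so it contains a dense sequence of networks $f_1,f_2,\dots$. Let $\epsilon_n$ be the network nearest to $\epsilon$ among $f_1,\dots,f_n$, with ties resolved by the lowest index. This is a measurable function of $\epsilon$, since each $\|\epsilon-f_j\|$ is a supremum over a countable dense subset of $\mathcal X$. Define $\nu_n$ from $\nu$ in the same way. Then $\epsilon_n$ and $\nu_n$ are independent, each takes at most $n$ values, and almost surely $\|\epsilon_n-\epsilon\|\to0$ and $\|\nu_n-\nu\|\to0$.

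Extend $U$ continuously to $D=\mathcal X\times[-1,2]^{d_\epsilon}\times\mathcal Z\times[-1,2]^{d_\nu}$ by clipping the latent coordinates to $[0,1]$. Choose a network $U_n$ within $1/n$ of $U$ on $D$, and set
$$F_n(x,z)=U_n(x,\epsilon_n(x),z,\nu_n(z)),$$
$$\pi_n(e)=\mathbb E\,p_{nF_n}(e)=\Pr\big[\arg\max(F_n[e]+\delta/n)=1\big].$$
Almost surely, all the arguments of $U_n$ lie in $D$ for large $n$. As $U$ is uniformly continuous on $D$,
$$\|F_n-F\|\to0\quad\text{almost surely.}\tag{2}$$

**Step 2: Passing to the limit.** We claim that $\pi_n\to\pi$ uniformly on $L(\mathcal E)$ for every separated $\mathcal E$. Otherwise, along a subsequence, there are lists $e_n\in L(\mathcal E)$ with $|\pi_n(e_n)-\pi(e_n)|$ bounded away from zero. By compactness, we may assume that they have the same length and converge to a list $e$. By separation, the products of $e$ are distinct. By (2) and the continuity of $F$, almost surely
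$$F[e_n]\to F[e]\qquad\text{and}\qquad F_n[e_n]+\delta/n\to F[e].$$
Lemma 1, with $I=\{1\}$, shows that both $\pi(e_n)$ and $\pi_n(e_n)$ tend to $\pi(e)$. This is a contradiction.

**Step 3: Equalizing the weights.** Let $N_n$ be the following RUMnet, with $K=n^2$ and $N_U=nU_n$. To form $N_{\epsilon_1},\dots,N_{\epsilon_K}$, repeat each value $f$ of $\epsilon_n$ exactly $\lfloor K\Pr[\epsilon_n=f]\rfloor$ times, and fill the at most $n$ remaining places arbitrarily. The law of a uniform draw from these $K$ networks is within $n/K=1/n$ of the law of $\epsilon_n$ in total variation. Form $N_{\nu_1},\dots,N_{\nu_K}$ likewise.

By independence, the law of a uniform draw from the $K^2$ pairs is within $2/n$ of the law of $(\epsilon_n,\nu_n)$. Since choice probabilities lie in $[0,1]$, we get $|\pi_{N_n}-\pi_n|\le2/n$ on all lists. Together with Step 2, this proves the proposition. ∎

## Appendix B. Proofs of Section 4

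### B.1. Proof of Proposition 2

Since $\delta$ has a density, the map $v\mapsto\Pr[\arg\max(v+\delta)=1]$ is continuous by bounded convergence, and hence uniformly continuous on bounded sets. So for continuous $g$, the function $p_g$ is continuous on the compact space of lists, and it depends continuously on $g$ in the supremum norm.

In particular, every $\pi_N$ is uniformly continuous. Uniform limits preserve this property, which proves necessity.

For sufficiency, suppose that $\pi$ is uniformly continuous on $L(\mathcal E)$. It then has a continuous extension $\bar\pi$ to the closure $S$ of $L(\mathcal E)$, which is compact. Let $F_n$ and $\pi_n$ be as in Step 1 of Appendix A.2.

**Step 1: Pointwise convergence on $S$.** Fix $e\in S$, define $A$ and $I$ as in Lemma 1, and take $e_k\in L(\mathcal E)$ with $e_k\to e$. For $i\in I$, exchanging products $1$ and $i$ in $e_k$ gives another sequence in $L(\mathcal E)$ with limit $e$. Hence $\Pr[\arg\max F[e_k]=i]\to\bar\pi(e)$. Summing over $i\in I$ and applying Lemma 1 gives
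$$|I|\,\bar\pi(e)=\pi(x_1,z,A).$$
On the other hand, the coordinates of $F_n[e]$ indexed by $I$ are equal and the noise is i.i.d. So each $i\in I$ maximizes $F_n[e]+\delta/n$ with the same probability $\pi_n(e)$. By (2) and Lemma 1,
$$|I|\,\pi_n(e)\to\pi(x_1,z,A).$$
Thus $\pi_n(e)\to\bar\pi(e)$.

**Step 2: Averaging.** Let $\mathcal C$ be the closed convex hull in $C(S)$ of the functions $p_g$ with $g$ continuous. Each $\pi_n$ lies in $\mathcal C$, because $F_n$ takes finitely many values. If $\bar\pi\notin\mathcal C$, the Hahn–Banach separation theorem and the Riesz representation theorem give a finite signed measure $\mu$ on $S$ with
$$\int\bar\pi\,d\mu>\sup_{h\in\mathcal C}\int h\,d\mu\ \ge\ \sup_n\int\pi_n\,d\mu.$$
This contradicts Step 1 and bounded convergence. So $\bar\pi\in\mathcal C$. Taking rational weights and repeating terms, we obtain continuous $g_1,\dots,g_K$ such that $K^{-1}\sum_k p_{g_k}$ is within $\eta/2$ of $\bar\pi$ on $S$.

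**Step 3: Realizing the average.** Choose distinct points $a_1,\dots,a_K\in[0,1]^{d_\epsilon}$, and take the constant networks $N_{\epsilon_k}\equiv a_k$ and $N_{\nu_k}\equiv0$. The function $(x,a_k,z,0)\mapsto g_k(x,z)$ is continuous on the compact set $\mathcal X\times\{a_1,\dots,a_K\}\times\mathcal Z\times\{0\}$. If the network $N_U$ approximates it closely enough, then $\pi_N$ is within $\eta/2$ of $K^{-1}\sum_kp_{g_k}$ on all lists. This RUMnet satisfies (1). ∎
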